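# The Batch Size Needed to Preserve the Mixing Time of Metropolis-Hastings

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact minibatch Metropolis-Hastings (MH) methods are judged by how much of the spectral gap of standard MH they keep. By this measure the TunaMH method of Zhang, Cooper and De Sa is optimal, with batch size $\Theta(L+L^2)$, where $L$ bounds the total energy difference of a move. We ask what it costs to keep the *mixing time* instead. We determine, up to universal constants, the worst-case slowdown of every stateless exact method from starting distributions with density ratio at most $e^H$. It depends on how evenly the method loses acceptance probability, and for TunaMH with hyperparameter $\chi\ge1$ it is $\Theta(1+H/\chi)$. We then prove that, on $N$ data points, the optimal number of evaluations per unit of the mixing time of standard MH is
$$\Theta\big(\min\{N,\;L\sqrt N,\;L+L^2\sqrt H\}\big).$$
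A new method, *SoleMH*, attains this cost by adding rejections that even out the loss. Under its best tuning, TunaMH can be more expensive by a factor of order $\sqrt N$.

## 1 Introduction

A Bayesian posterior on $N$ conditionally independent observations has the form $\pi(\theta)\propto\exp(-\sum_{i=1}^NU_i(\theta))$. To sample from it, the MH algorithm proposes $\theta'\sim q(\cdot|\theta)$ and moves there with probability $\min(1,e^z)$, where
$$z=\sum_{i=1}^N\big(U_i(\theta)-U_i(\theta')\big)+\log\frac{q(\theta|\theta')}{q(\theta'|\theta)} .$$
Computing $z$ takes a pass over the data. *Exact minibatch* methods decide from a subsample and still leave $\pi$ invariant.

Zhang, Cooper and De Sa [15] studied such methods under the bound $|U_i(\theta)-U_i(\theta')|\le c_iM(\theta,\theta')$, with $C=\sum_ic_i$. Their method, TunaMH, has expected batch size $\chi C^2M^2+CM$ and keeps a fraction of the spectral gap of standard MH that depends only on $\chi$. They also showed that any stateless method with such a guarantee needs a batch of order $C^2M^2+CM$.

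The spectral gap controls the asymptotic rate of convergence, but it does not determine the length of burn-in. If the starting distribution $\mu$ has $d\mu/d\pi\le e^H$, the usual bound on the mixing time is $H$ times the inverse gap. This factor can be large: a start at a fixed distance from the mode of a regular posterior typically has $H$ of order $N$. So we ask: *does an exact minibatch method mix as fast as standard MH, and how much data must it read to do so?*

Write $L$ for an upper bound on $CM(\theta,\theta')$ over proposed moves, and put
$$F(N,L,H)=\min\{N,\;L\sqrt N,\;L+L^2\sqrt H\}.$$
Our contributions are as follows.

- We give a formula for the worst-case slowdown in mixing time of any stateless exact method. It shows that no fixed $\chi$ makes TunaMH mix within a constant factor of standard MH (Section 2).
- We introduce SoleMH, an exact method that does mix within a constant factor of standard MH, with expected batch size $O(F)$ (Section 3).
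- We prove that every stateless exact method, on some problem, spends $\Omega(F)$ evaluations per unit of the mixing time of standard MH. For $L\ge1$, TunaMH spends $\Omega(\min\{N,L^2H\})$ (Section 4).

## 2 Preliminaries and Drawbacks of Spectral Gap Guarantees

We work in the class of stateless, energy-difference-based methods defined in [15]. Fix $N$, positive constants $c_1,\dots,c_N$ with sum $C$, and $L>0$. A *problem* consists of a state space, energies $U_i$, a proposal $q$ and a symmetric function $M$ that satisfy the following.

**Assumption 1.** For all $i,\theta,\theta'$ we have $|U_i(\theta)-U_i(\theta')|\le c_iM(\theta,\theta')$. Every proposed move has $CM(\theta,\theta')\le L$. The proposal stays at the current state with probability at least $1/2$.

The last condition is the usual laziness convention, and staying costs nothing. Moves that cannot be proposed in reverse are always rejected.

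For any other move, a method receives an *input* $\omega=(d,\rho,M)$, where $d_i=U_i(\theta)-U_i(\theta')$ and $\rho=q(\theta|\theta')/q(\theta'|\theta)$. It knows $\rho$, $M$ and the $c_i$. It queries entries of $d$, adaptively and with fresh randomness, and then accepts or rejects. The number of queries is the *batch size* $B$.

Let $a(\omega)$ be the acceptance probability. We assume $a(\omega)>0$, since otherwise the method is not ergodic on some two-state problem. The reverse move has input $\omega^\dagger=(-d,1/\rho,M)$. On two states stationarity is the same as detailed balance, so a method is exact if and only if $a(\omega)=e^{z}a(\omega^\dagger)$ for every input.

**Definition 1.** The *efficiency* of an exact method on an input is $k(\omega)=a(\omega)/\min(1,e^z)$. Let $\kappa_-$ and $\kappa_+$ be its infimum and supremum over inputs with $CM\le L$. The *unevenness* of the method is $\epsilon=1-\kappa_-/\kappa_+$.

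Exactness says that $k(\omega)=k(\omega^\dagger)$, and hence $k\le1$. Write $P$ for the kernel of standard MH and $\hat P$ for the minibatch kernel. Off the diagonal $\hat P=kP$, so the ratio of their spectral gaps is at least $\kappa_-$.

**Definition 2.** A distribution $\mu$ is *$H$-warm* if $d\mu/d\pi\le e^H$. Let $t_H$ be the first time at which $\operatorname{TV}(\mu P^t,\pi)\le1/8$ for every $H$-warm $\mu$. Define $\hat t_H$ in the same way for $\hat P$, with tolerance $1/4$. The *slowdown* and the *cost to mix* of a method are
$$R_H=\sup\frac{\hat t_H}{t_H},\qquad W_H=\sup\frac{\mathbf E_\mu[\text{number of queries in the first }\hat t_H\text{ steps}]}{t_H}.$$
The suprema run over problems with $0<t_H<\infty$ and, for $W_H$, over $H$-warm $\mu$.

We use two tolerances because the distance from warm starts can plateau at any level. This is immaterial on a finite space with $H\ge\log(1/\min_\theta\pi(\theta))$, where both times are within a constant factor of the usual worst-case mixing times. Throughout, $H\ge6$, and the constants in $O$, $\Omega$, $\Theta$ and $\gtrsim$ are universal.

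### 2.1 The Importance of Rejecting Evenly

**Theorem 1.** *Every stateless exact minibatch MH method has*
$$R_H=\Theta\left(\frac{1+\epsilon^2H}{\kappa_-}\right).$$
*The upper bound holds on general state spaces. The lower bound is attained on finite ones.*

The factor $1/\kappa_-$ is the loss that the spectral gap sees. The factor $1+\epsilon^2H$ has a different cause. Lowering all acceptance probabilities by a common factor only slows the clock. Lowering them unevenly changes the route that the chain takes toward equilibrium, and the new route may be much slower.

The proof is in Appendix A. The upper bound holds for any two lazy reversible kernels with a common stationary distribution whose off-diagonal ratio lies in $[\kappa_-,\kappa_+]$.

We take TunaMH to use standard MH whenever its expected batch size would exceed $N$, as [15] suggests. Theorem 1 then gives the following (Appendix B).

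**Corollary 1.** *Let $N$ be even, the $c_i$ equal, $L\ge1$, $\chi\ge1$ and $\chi L^2+L\le N$. Then TunaMH has $R_H=\Theta(1+H/\chi)$.*

### 2.2 Limits of Existing Guarantees

**Spectral gap bounds.** The proof of Theorem 2 in [15] shows that TunaMH satisfies
$$k(\omega)\ge\exp\big(-1/\chi-2\sqrt{(\log2)/\chi}\big)\tag{1}$$
on every input. Yuan and Wang [14] obtain the gap ratio $e^{-1/e}e^{-1/(2\chi)}$. Cornish et al. [4] and Prado et al. [12] use control variates to shrink the bounds on the energy differences. A gap comparison alone leaves the factor $H$ undetermined.

**Conductance bounds.** Zhao and Tang [16] prove warm-start mixing bounds for a subsampling chain that approximates a Gibbs posterior, under geometric conditions. We compare with the true mixing time of standard MH on arbitrary problems.

**Sensitivity of mixing times.** The closest work concerns random walks on graphs. Building on an idea of Benjamini [3], Ding and Peres [5] showed that bounded changes of edge weights can change the order of the mixing time. Hermon and Peres [7, Theorem 3] showed that a factor $1+\epsilon$ can multiply it by $c_\epsilon\log|V|$. Their Remark 1.10 already exhibits the square-root scale that appears in Theorem 1.

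Our slow example is a variant of the trees with traps in these papers. The upper bound recorded there is the spectral one, which does not improve as $\epsilon\to0$. Theorem 1 matches the two sides for every $\epsilon$, and it builds the example from the inputs of an arbitrary minibatch method.

**Bernoulli factories.** Lazy MH, whose efficiency is constant, is a known acceptance rule for intractable targets [8]. Nacu and Peres [11] simulate Lipschitz functions of a coin by comparing estimates at doubling sample sizes, with a tail bound too heavy to give a finite expected cost. We borrow that comparison, the randomized telescoping of Rhee and Glynn [13], and the Poisson vetoes of factorized MH [4].

## 3 SoleMH: Exact MH with Flat Efficiency

By Theorem 1, it suffices to make the efficiency constant up to a relative error of $H^{-1/2}$. The constant need not be close to one, and this freedom is what gives the term $L\sqrt N$. SoleMH, named after a flat fish, aims at the constant $e^{-2}$.

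Fix an input. Write $\ell=CM$, $b=\log\rho$ and $x^-=\max(-x,0)$, so that standard MH accepts with probability $e^{-z^-}$. In three *easy cases*, checked in order, we accept with probability exactly $e^{-2-z^-}$.

- If $4\ell^2\ge N$, read all the data and compute this probability.
- If $b\ge\ell$, then $z^-=0$. Accept with probability $e^{-2}$.
- If $b\le-\ell$, draw $\operatorname{Poisson}(2\ell)$ indices with $\mathbf P(i)=c_i/C$. Each vetoes the move with probability $\frac12(1-d_i/(c_iM))$. If none does, accept with probability $e^{-2+b+\ell}$.

Otherwise put $\Lambda=2\ell$. A *sign* is generated with one query: draw $i$ with probability $c_i/C$, and output $+1$ with probability $\frac12+(b+Cd_i/c_i)/(2\Lambda)$ and $-1$ otherwise. A sign has mean $z/\Lambda$. Let $S_n$ be the sum of $n$ independent signs, and define
$$\lambda_n(z)=\Lambda\,\mathbf E[S_n^-]/n,\qquad n_j=2^j\lceil\Lambda^2\rceil,\qquad \beta_j=\frac{\Lambda}{2\sqrt{n_j}} .$$
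Given a hyperparameter $\chi\in[1,\infty]$, let $J$ be the least $j\ge0$ with $n_j\ge\min(N,\chi\Lambda^2)$.

> **Algorithm 1: the SoleMH decision outside the easy cases.** All trials are independent. Reject at the first veto.
>
> 1. Run $\operatorname{Poisson}(\Lambda)$ trials. In each, draw signs until their sum is nonnegative or $n_0$ have been drawn. **Veto** if $S_1,\dots,S_{n_0}$ are all negative.
> 2. For $j=0,\dots,J-1$, run $\operatorname{Poisson}(\beta_j)$ trials. In each, put $n=n_j$, draw $2n$ signs, and compute
> $$D=\Lambda\left(\frac{\mathbf E[S_n^-\mid S_{2n}]}{n}-\frac{S_{2n}^-}{2n}\right).$$
> **Veto** with probability $1-D/\beta_j$.
> 3. Run $\operatorname{Poisson}(\beta_J)$ trials. If $n_J<N$, each one is a **veto**. If $n_J\ge N$, each one reads all the data, computes $z$, and **vetoes** with probability $1-(\lambda_{n_J}(z)-z^-)/\beta_J$.
> 4. **Accept** with probability $\exp(-2+\sum_{j=0}^J\beta_j)$.

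The conditional expectation in step 2 is a hypergeometric sum that does not involve $z$. Step 1 vetoes slightly too often, by an amount that depends on $z$. Steps 2 and 3 add vetoes until this excess is nearly the same on every input. They use large batches, but only rarely.

**Theorem 2.** *SoleMH is exact. On every input its efficiency lies in $[e^{-2-1/(2\sqrt\chi)},e^{-2}]$, and*
$$\mathbf E[B]=O\big(\min\{N,\;CM\sqrt N,\;CM+C^2M^2\sqrt\chi\}\big).$$
*Consequently $R_H=O(1+H/\chi)$, and the choice $\chi=H$ gives $W_H=O(F(N,L,H))$.*

The proof is in Appendix C. SoleMH has the same slowdown guarantee as TunaMH, with $\sqrt\chi$ in place of $\chi$ in the batch size. With $\chi=\infty$ its kernel is exactly $(1-e^{-2})I+e^{-2}P$. It then visits the same sequence of states as standard MH in distribution, from any start, with expected batch size $O(CM\sqrt N)$.

By (1), TunaMH with $\chi=4$ accepts every move more often than SoleMH does, so its spectral gap is always at least as large. Yet its worst-case slowdown is of order $H$.

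## 4 The Optimal Cost of Mixing

A method could trade the two effects against each other, by taking cheaper steps and more of them. The next theorem shows that no such trade improves on SoleMH.

**Theorem 3.** *Let the $c_i$ be equal. Every stateless exact minibatch MH method has*
$$W_H\ge\zeta\,F(N,L,H)$$
*for a universal constant $\zeta>0$. More precisely, there are a finite problem, an $H$-warm start $\mu$ and a time $t$ such that $\operatorname{TV}(\mu\hat P^t,\pi)>1/4$, although the expected number of queries made by time $t$ is at least $\zeta F(N,L,H)\,t_H$.*

The proof (Appendix D) uses the corner of $\min(1,e^z)$ at $z=0$. A method with small unevenness must reproduce this corner, which is expensive. A method with large unevenness is slowed down by Theorem 1. The theorem has three consequences.

First, it gives the mixing-time counterpart of the lower bound in [15]. A method that guarantees $\hat t_H\le t_H/\kappa$ must have $\mathbf E[B]\ge\zeta\kappa F$ on some input. This is tight for all $\kappa$ below a universal constant: run SoleMH with probability proportional to $\kappa$, and reject otherwise.

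Second, TunaMH is not optimal for mixing, however it is tuned (Appendix E).

**Corollary 2.** *Let $N$ be even, the $c_i$ equal and $L\ge1$. Then TunaMH has $\inf_{\chi>0}W_H=\Theta(\min\{N,L^2H\})$.*

For $1\le L\le\sqrt N$, the orders of cost compare as follows.

| Method | To match the spectral gap | To match the mixing time |
|---|---|---|
| Standard MH | $N$ | $N$ |
| TunaMH, best $\chi$ | $L^2$ | $\min\{N,\,L^2H\}$ |
| SoleMH, best $\chi$ (optimal) | $L^2$ | $\min\{L\sqrt N,\,L^2\sqrt H\}$ |

Third, when $L=\Theta(1)$, a batch of constant size preserves the spectral gap for every $N$. Preserving the mixing time from starts with $H$ of order $N$ costs $\Theta(\sqrt N)$, and TunaMH pays $\Theta(N)$.

## 5 Conclusion and Future Work

The mixing time of an exact minibatch method depends on how evenly it rejects, which the spectral gap does not measure. We have determined this dependence and the optimal cost of controlling it, both up to universal constants.

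These are worst-case results. Our hard problems are built for the purpose, our constants are not optimized, and we have run no experiments. It remains open whether the slowdown occurs for log-concave targets with Gaussian proposals, and whether stateful methods can avoid the lower bound.

## A Proof of Theorem 1

### A.1 Upper bound

Assume $\kappa_->0$, since otherwise there is nothing to prove. Put
$$T=t_H,\qquad m=2^{13}\,T(1+\epsilon^2H)/\kappa_- .$$
We first show that $\hat P$ has mixed at a geometric time of mean $m$, and then pass to a fixed time.

**Notation.** For a bounded function $h$, let $\nabla h(x,y)=h(y)-h(x)$ and $\bar h(x,y)=\frac12(h(x)+h(y))$. Let $\langle\cdot\rangle$ denote integration against $\frac12\pi(dx)P(x,dy)$. By reversibility, the two Dirichlet forms are
$$\mathcal E(h,h')=\pi\big(h(I-P)h'\big)=\langle\nabla h\,\nabla h'\rangle,\qquad \hat{\mathcal E}(h,h')=\pi\big(h(I-\hat P)h'\big)=\langle k\,\nabla h\,\nabla h'\rangle .$$

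Let $\mu$ be $H$-warm with density $f$. Let $\xi$ be geometric on $\{0,1,\dots\}$ with mean $m$, and let $g=\mathbf E[\hat P^\xi f]$ be the density of the chain at time $\xi$. Then $0\le g\le e^H$ and $(I-\hat P)g=(f-g)/m$. Put $G=1+g$. For bounded $h\ge0$,
$$|\hat{\mathcal E}(G,h)|=|\pi((f-g)h)|/m\le\|h\|_\infty/m.\tag{2}$$
Since $0\le1-k/\kappa_+\le\epsilon$, it follows that
$$|\mathcal E(G,h)|\le\frac{\|h\|_\infty}{m\kappa_+}+\epsilon\,\langle|\nabla G|\,|\nabla h|\rangle.\tag{3}$$

**Mixing at a geometric time.** Fix a function $0\le\phi\le1$ and let $u=\sum_{s=0}^{T-1}P^s\phi$. Then $0\le u\le T$, and $(I-P)u=\phi-P^T\phi$ takes values in $[-1,1]$. Define the finite quantities
$$I_1=\langle(\nabla G)^2/\bar G\rangle,\qquad I_2=\langle\bar G(\nabla u)^2\rangle,\qquad D=\epsilon\sqrt{I_1I_2}.$$
By Cauchy-Schwarz, $\epsilon\langle|\nabla G||\nabla u|\rangle\le D$.

To bound $I_1$ we use a logarithmic test function, in the spirit of Moser [10]. The logarithmic mean is at most the arithmetic mean, so $(\nabla G)^2/\bar G\le\nabla G\,\nabla\log G$. Since $0\le\log G\le2H$, inequality (2) gives
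$$I_1\le\frac{\hat{\mathcal E}(G,\log G)}{\kappa_-}\le\frac{2H}{m\kappa_-},\qquad\text{so}\qquad\epsilon^2I_1\le\frac{2^{-12}}T .$$

To bound $I_2$, use $\nabla(Gu)=\bar G\nabla u+\bar u\nabla G$ and $\nabla(u^2)=2\bar u\nabla u$. These give
$$I_2=\mathcal E(Gu,u)-\tfrac12\mathcal E(G,u^2).$$
The first term is $\pi(Gu\,(I-P)u)\le T\pi(G)=2T$. By (3), the second has absolute value at most $T^2/(2m\kappa_+)+TD\le T+TD$. Thus $I_2\le T(3+D)$.

Combining the two bounds gives $D^2\le2^{-12}(3+D)$. This forces $D\le1$, and then $D\le1/32$.

Now apply (3) to $u$:
$$\pi(g\phi)-\pi(gP^T\phi)=\mathcal E(G,u)\le2^{-13}+D\le1/16 .$$
The distribution with density $g$ is itself $H$-warm, so $\pi(gP^T\phi)\le\pi(\phi)+1/8$. Hence
$$\pi(g\phi)\le\pi(\phi)+3/16\qquad\text{for all }0\le\phi\le1.\tag{4}$$

**Mixing at a fixed time.** For worst-case starts, the equivalence of averaged and ordinary mixing goes back to Aldous [1]. We give a direct argument for a single start, using a maximal function as in [2].

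Let $r=\lceil32m\rceil$ and $n=32r$. For $0\le\phi\le1$, put $\psi=\max_{n\le s\le n+r}\hat P^s\phi$. By laziness the spectrum of $\hat P$ lies in $[0,1]$, where $x^s(1-x)\le1/s$. Therefore
$$\pi(\psi)\le\pi(\phi)+\sum_{s=n}^{n+r-1}\|\hat P^s(I-\hat P)\phi\|_{L^2(\pi)}\le\pi(\phi)+\frac rn=\pi(\phi)+\frac1{32}.$$
For each $0\le j\le r$ we have $\mu\hat P^{n+r}\phi\le\mu\hat P^j\psi$. Average over $j=\xi$, use $\mathbf P(\xi>r)\le m/r\le1/32$, and apply (4) to $\psi$:
$$\mu\hat P^{n+r}\phi\le\pi(g\psi)+\tfrac1{32}\le\pi(\phi)+\tfrac1{32}+\tfrac3{16}+\tfrac1{32}=\pi(\phi)+\tfrac14 .$$
So $\hat t_H\le33\lceil32m\rceil$, as required. ∎

### A.2 Lower bound

The next lemma also makes the method run often on a prescribed input, which Theorem 3 will need.

**Lemma 1.** *Fix an exact method. Let $\omega_1,\omega_2$ be inputs with efficiencies $k_1\le k_2$, and put $\epsilon_0=1-k_1/k_2$. Let $\omega_*=(d^*,1,M_*)$ be an input with $|\sum_id_i^*|\le3$. Then there are a finite problem with $0<t_H<\infty$, an $H$-warm start $\mu$ and a time $t$ such that*
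$$\operatorname{TV}(\mu\hat P^t,\pi)>\frac14,\qquad t\gtrsim\frac{1+\epsilon_0^2H}{k_1}\,t_H,$$
*and the expected number of calls on $\omega_*$ in the first $t$ steps is at least $t/200$.*

The lower bound in Theorem 1 follows by taking $d^*=0$ and letting $k_1\to\kappa_-$ and $k_2\to\kappa_+$.

*Proof.* **From a network to a problem.** Take a finite connected graph with a distinguished vertex, the *sink*, and a nonempty set $\mathcal T$ of other vertices, the *traps*. Give each edge two conductances $\gamma_e,\hat\gamma_e>0$ with $\hat\gamma_e/\gamma_e\in[k_1,k_2]$. Put $w=1+\exp(\sum_id_i^*)<21.1$, and let $K$ be a large integer.

Replace each vertex $v$ by a *cell* of $|v|$ states, on which all energies are zero. Traps have $K$ states, the sink has $\lceil15Kw|\mathcal T|\rceil$, and the other cells have one. The unnormalized mass of a state is $\exp(-\sum_iU_i)$. We add three kinds of moves.

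- *Relays.* For each edge $\{v,v'\}$ and each $j\in\{1,2\}$, write $\omega_j=(d,\rho,M)$ and add one state $y$ with $U_i(y)=-d_i$. For $x$ in the cell $v$, set $q(y|x)=\beta/|v|$ and $q(x|y)=\rho\beta/|v|$. Do the same for $v'$, with the same $\beta$. Give these pairs the bound $M$, so that the move $x\to y$ has input $\omega_j$.
- *Twins.* Each trap has a twin cell of $K$ states with energies $-d_i^*$. A state in either cell proposes a uniform state of the other with probability $1/4$, with bound $M_*$. The move from trap to twin has input $\omega_*$.
- *Refreshes.* A sink state proposes a uniform sink state with probability $1/4$, with bound $L/C$.

The remaining proposal probability goes to staying put. All other pairs get the bound $2L/C$, which is valid because $|U_i|\le c_iL/C$ everywhere.

Under either kernel, the process of cells (counting each relay as a cell) is a reversible Markov chain. A relay joins $v$ to $v'$ through two equal links in series. Its effective conductance is $\frac12\beta\min(1,e^{z(\omega_j)})$ under $P$, and $k_j$ times that under $\hat P$.

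The two relays of an edge are in parallel. We can therefore choose their values of $\beta$ so that the edge has conductance $s\gamma_e$ under $P$ and $s\hat\gamma_e$ under $\hat P$, omitting any relay with $\beta=0$. Fix $s>0$, independent of $K$, so small that relay moves have total proposal probability at most $1/4$ from every state. Then Assumption 1 holds.

**From voltages to mixing times.** Let $\tau$ be the hitting time of the sink. Let $V(x,\cdot)$ be the voltage under $P$ when a unit current enters at the cell $x$ and the sink is grounded. Starting from $x$, the expected time spent in a cell $v$ before $\tau$ equals the mass of $v$ times $V(x,v)$ [9, Chapter 2].

Put $\Gamma(x)=\sum_{v\in\mathcal T}V(x,v)$. Then $K\Gamma(x)$ is the expected time spent in traps before $\tau$. The function $\Gamma$ does not depend on $K$, and by the strong Markov property its maximum $\Gamma_{\max}$ is attained at a trap.

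A twin has the same voltage as its trap, unless the chain starts in that twin, which adds a bounded expected holding time. The remaining cells outside the sink have bounded mass. So, as $K\to\infty$ with all else fixed,
$$\mathbf E_x[\tau]=Kw\,\Gamma(x)+o(K),\qquad\pi(\text{sink})\to15/16 .\tag{5}$$
The same holds under $\hat P$, with a function $\hat\Gamma$.

Under $P$, let $\sigma$ be the first time that the chain enters the sink or is refreshed. The state at time $\sigma$ is uniform on the sink and independent of $\sigma$. Its distribution is at distance $1-\pi(\text{sink})$ from $\pi$, and this distance cannot grow with time. Hence
$$\operatorname{TV}(P^n(x,\cdot),\pi)\le\mathbf P_x(\sigma>n)+1-\pi(\text{sink}).$$
Also $\mathbf E_x[\sigma]\le4+\max_y\mathbf E_y[\tau]$. Markov's inequality now gives $t_H\le(32+o(1))Kw\Gamma_{\max}$.

Under $\hat P$, let $\mu$ be uniform on a trap that maximizes $\hat\Gamma$, and let $t=\lfloor Kw\hat\Gamma_{\max}/2\rfloor$. The inequality $\mathbf E_\mu[\tau]\le t+\mathbf P_\mu(\tau>t)\max_x\mathbf E_x[\tau]$ and (5) give $\mathbf P_\mu(\tau>t)\ge\frac12-o(1)$. The distance from $\pi$ at time $t$ is therefore at least $\frac12-\frac1{16}-o(1)>\frac14$. In particular $\mu$ itself is more than $1/4$ from $\pi$.

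Write $X_n$ for the minibatch chain. By the Markov property and (5), the expected time spent in traps before $t\wedge\tau$ is
$$K\big(\hat\Gamma_{\max}-\mathbf E_\mu\hat\Gamma(X_{t\wedge\tau})\big)=\mathbf E_\mu[t\wedge\tau]/w+o(K)\ge(\tfrac12-o(1))\,t/w .$$
Each such step calls the method on $\omega_*$ with probability $1/4$. This gives at least $t/200$ expected calls for large $K$.

The start $\mu$ is $H$-warm for large $K$ if $338|\mathcal T|\le e^H$, because $16w<338$. It remains to choose a network that satisfies this and has $\hat\Gamma_{\max}/\Gamma_{\max}\gtrsim(1+\epsilon_0^2H)/k_1$.

**The network when $\epsilon_0^2H<25$.** Join one trap to the sink by an edge with $\hat\gamma_e=k_1\gamma_e$. The ratio is $1/k_1$, and $338\le e^6\le e^H$.

**The network when $\epsilon_0^2H\ge25$.** Put
$$n=\lfloor H\rfloor,\qquad\eta=\epsilon_0/10,\qquad p=(1+\eta)/2,\qquad\alpha=p/(1-p).$$
Then $\alpha\le11/9$ and $\alpha^4\le e^{\epsilon_0}\le k_2/k_1$. Take a binary tree of depth $n$ and join each leaf to the sink, with the following conductances.

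| Edge | $\gamma_e$ | $\hat\gamma_e$ |
|---|---|---|
| to a right child | $\alpha$ | $k_1\alpha^2\cdot\alpha^{-1}$ |
| to a left child | $\alpha^{-1}$ | $k_1\alpha^2\cdot\alpha$ |
| from a leaf to the sink | $1$ | $k_1\alpha^2$ |

All ratios $\hat\gamma_e/\gamma_e$ lie in $[k_1,k_2]$. The second network is the mirror image of the first, scaled by $k_1\alpha^2$. The factor $s$ cancels in the ratio we want, so we omit it.

Label the root $0$. If a vertex has label $Z$, label its right child $Z+1$ and its left child $\max(Z-1,0)$. The traps are the vertices labelled $0$. Since $H\ge25$, we have $338|\mathcal T|\le338\cdot2^{n+1}\le e^H$.

In the first network, every subtree has conductance $1$ to the sink. This follows by induction, since its two branches have conductances $\alpha/(1+\alpha)=p$ and $1/(1+\alpha)=1-p$. On descending into a branch that does not contain the source, the voltage is thus multiplied by $p$ on the right and by $1-p$ on the left.

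Call a downward path that turns right with probability $p$ a *descent*. From label $0$, a descent in the infinite tree never returns to label $0$ with probability $p(1-\frac{1-p}p)=\eta$. So a descent from any vertex meets at most $1/\eta$ traps in expectation.

Place the source at a tree vertex $x$, and let $x=x_0,x_1,\dots$ be the path to the root. We have $V(x,x_0)\le1$. The vertex $x_{j+1}$ is joined to $x_j$ with conductance at most $\alpha$, and to the sink through its other branch with conductance at least $1-p$. Hence
$$V(x,x_{j+1})\le\frac{\alpha}{\alpha+1-p}V(x,x_j)\le\frac34V(x,x_j).$$
If $x_j$ is the lowest common ancestor of $x$ and $v$, then $V(x,v)$ is $V(x,x_j)$ times the probability that a descent from $x_j$ visits $v$. Summing over traps gives
$$\Gamma_{\max}\le\sum_{j\ge0}(3/4)^j/\eta=4/\eta .$$

In the second network, place the source at the root. Then $k_1\alpha^2\hat\Gamma(\text{root})$ is the expected number of traps on a downward path that turns *left* with probability $p$. Labels are nonnegative, so the number of left turns made at label $0$ is at least the number of left turns minus the number of right turns. This difference has mean $\eta n$. Therefore
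$$\frac{\hat\Gamma_{\max}}{\Gamma_{\max}}\ge\frac{\eta^2n}{4\alpha^2k_1}\ge\frac{\epsilon_0^2\lfloor H\rfloor}{600\,k_1}.\qquad∎$$

## B Proof of Corollary 1

For $\chi\ge1$, inequality (1) gives $\kappa_-\ge e^{-3}$ and $\epsilon\le3/\sqrt\chi$. By Theorem 1, it remains to prove
$$\epsilon\gtrsim(1+\chi)^{-1/2}.\tag{6}$$
We prove this for every $\chi>0$ with $\chi L^2+L\le N$.

Take $\rho=1$ and $CM=L$. TunaMH always accepts when $d=0$, so $\kappa_+=1$. Now let half of the $d_i$ equal $L/N$ and half equal $-L/N$, so that $z=0$. By [15, Algorithm 2], the numbers $X$ and $Y$ of retained indices of the two kinds are independent Poisson variables with means $\chi L^2/2$ and $(\chi L^2+L)/2$. The move is accepted with probability
$$\min\Big(1,\big(1+\tfrac1{\chi L}\big)^{X-Y}\Big).$$

Let $Z=Y-X-L/2$. It has mean zero, variance $v=\chi L^2+L/2\ge1/2$, and fourth moment $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbf E|Z|\ge\sqrt{v/5}$, so $\mathbf E\max(Z,0)\ge\sqrt{v/20}$. The Paley-Zygmund inequality then gives $\mathbf P(Z\ge\sqrt v/9)\ge1/80$.

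Finally, $\log(1+\frac1{\chi L})\ge L/(2v)$ and $v\le(1+\chi)L^2$. The rejection probability is therefore at least
$$\frac1{80}\Big(1-\exp\Big(-\frac1{18\sqrt{1+\chi}}\Big)\Big),$$
which proves (6). ∎

## C Proof of Theorem 2

**Easy cases.** In the third easy case, the number of vetoes is Poisson with mean $\ell-\sum_id_i$. The acceptance probability is thus $e^{-2+z}=e^{-2-z^-}$. The first case makes $N$ queries, where $N\le2\ell\sqrt N\le4\ell^2$. The others make at most $2\ell$ queries on average, with $2\ell<\sqrt N$. All three satisfy the stated bounds, and the set of easy inputs is closed under reversal.

From now on $\Lambda<\sqrt N$ and $|z|\le\Lambda$.

**The probabilities are valid.** Since $x^-=(|x|-x)/2$, any square-integrable variable $Y$ satisfies
$$0\le\mathbf E[Y^-]-(\mathbf EY)^-=\tfrac12\big(\mathbf E|Y|-|\mathbf EY|\big)\le\tfrac12\sqrt{\operatorname{Var}Y}.\tag{7}$$
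Taking $Y=\Lambda S_n/n$ shows that $\lambda_n(z)-z^-$ is an even function of $z$, and that
$$0\le\lambda_n(z)-z^-\le\frac\Lambda{2\sqrt n}.\tag{8}$$
This justifies step 3.

Given $S_{2n}$, the sum $S_n$ comes from sampling $n$ of $2n$ signs without replacement. Its conditional mean is $S_{2n}/2$ and its conditional variance is at most $n$. Applying (7) conditionally gives $0\le D\le\beta_j$ in step 2. For step 4, note that $\sum_j\beta_j\le\frac12\sum_{j\ge0}2^{-j/2}<2$.

**Acceptance probability.** The ballot theorem [6, Chapter III] states that, for independent and identically distributed signs,
$$\mathbf P(S_1,\dots,S_n<0\mid S_n)=S_n^-/n .$$
Hence
$$\mathbf P(S_1,\dots,S_n<0)=\lambda_n/\Lambda.\tag{9}$$

Imagine running all trials even after a veto. By Poisson thinning, the veto counts are independent Poisson variables. Their means are:

- $\lambda_{n_0}$ in step 1;
- $\beta_j-\lambda_{n_j}+\lambda_{n_{j+1}}$ at level $j$ of step 2;
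- $\beta_J$ in step 3 if $n_J<N$, and $\beta_J-\lambda_{n_J}+z^-$ otherwise.

The sum telescopes. Including step 4, the acceptance probability is $e^{-2-\lambda_{n_J}(z)}$ if $n_J<N$, and $e^{-2-z^-}$ otherwise.

Reversing the move negates $z$ and leaves $\Lambda$ and $J$ unchanged. Since $\lambda_n(z)-z^-$ is even, the efficiency is the same in both directions, so the method is exact. If $n_J<N$ then $n_J\ge\chi\Lambda^2$, and (8) gives the stated range of efficiencies.

**Batch size.** By (8) and (9), the expected length of a trial in step 1 is at most
$$1+\sum_{n=1}^{n_0-1}\Big(\frac{z^-}\Lambda+\frac1{2\sqrt n}\Big)\le1+\sqrt{n_0}+\frac{n_0z^-}\Lambda .$$
Each trial vetoes with probability at least $z^-/\Lambda$, and we stop at the first veto. The expected number of trials run is therefore at most $\min(\Lambda,\Lambda/z^-)$. By Wald's identity, step 1 costs at most
$$\Lambda(1+\sqrt{n_0})+n_0\min(z^-,1)\le2\Lambda^2+3\Lambda .$$

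Step 2 costs at most
$$\sum_{j<J}2n_j\beta_j=\Lambda\sum_{j<J}\sqrt{n_j}\le4\Lambda\sqrt{\min(N,\chi\Lambda^2)} .$$

Step 3 makes queries only if $N\le n_J$, and then costs at most $N\beta_J\le\Lambda\sqrt N/2$. In that case $N\le n_J\le\max(\Lambda^2+1,2\chi\Lambda^2)$, so this cost is also at most $\Lambda+\Lambda^2\sqrt\chi$.

Adding the three costs and using $\Lambda<\sqrt N$ gives the bound on $\mathbf E[B]$.

Finally, $\kappa_-\ge e^{-5/2}$ and $\epsilon\le1/(2\sqrt\chi)$. The bounds on $R_H$ and $W_H$ follow from Theorem 1. ∎

## D Proof of Theorem 3

Consider the inputs with $\rho=1$ and $CM=L$, so that $|d_i|\le L/N$. Write $a(d)$ for the acceptance probability. Let $B_*$ be the supremum of $\mathbf E[B]$ over such inputs with $|\sum_id_i|\le3$.

**Lemma 2.** *With the convention $L^2/0=\infty$,*
$$B_*\gtrsim\kappa_-\min\{N,\;L\sqrt N,\;L+L^2/\epsilon\}.$$
*Moreover $B_*>0$.*

*Proof.* We may assume that no entry is queried twice. The first two steps are finite-$N$ versions of the two lemmas behind Theorem 3 of [15]. The third uses the unevenness.

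**Step 1: some query is needed.** Let $h=\min(1,L)$ and $d_i=h/N$ for all $i$. Exactness gives $a(-d)=e^{-h}a(d)$. The probability of accepting without a query is the same on $d$ and $-d$. Hence
$$B_*\ge a(d)(1-e^{-h})\ge a(d)h/2 .$$
This is positive, and it is at least $\kappa_-h/2$.

**Step 2: the quadratic term.** Let $L'=\min(L,\sqrt N)$ and suppose that $L'\ge12$. Choose an integer $s\equiv N\pmod2$ in $[2N/L',3N/L']$. Then $s\le N/4$.

Let $d=L'x/N$, where under $\mathbf P_\pm$ the vector $x\in\{-1,1\}^N$ is uniform subject to $\sum_ix_i=\pm s$. Under $\mathbf P_+$ we have $\sum_id_i\in[2,3]$. Put $A=\mathbf P_+(\text{accept})\ge\kappa_-$. By exactness, $\mathbf P_-(\text{accept})\le e^{-2}A$.

Stop the method if it tries to make more than $N/4$ queries. Before each permitted query, at least $N/8$ entries of each sign are unread under either law. The two conditional probabilities of the answer $+1$ therefore lie in $[1/8,7/8]$, and they differ by at most $s/(3N/4)\le4/L'$.

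The KL divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. By the chain rule, the stopped transcripts satisfy
$$\operatorname{KL}(\mathbf P_+\|\mathbf P_-)\le147B_*/L'^2 .$$

If $B_*\ge AN/8$, then $B_*\gtrsim\kappa_-L'^2$. Otherwise let $E$ be the event of accepting within $N/4$ queries. Markov's inequality gives $\mathbf P_+(E)\ge A-4B_*/N\ge A/2$. Since KL divergence dominates squared Hellinger distance,
$$147B_*/L'^2\ge\big(\sqrt{\mathbf P_+(E)}-\sqrt{\mathbf P_-(E)}\big)^2\ge A(2^{-1/2}-e^{-1})^2\ge A/9 .$$
So $B_*\gtrsim\kappa_-L'^2$ in both cases.

When $L'<12$, we have $\min\{N,L+L^2\}\le156\min(1,L)$. Steps 1 and 2 therefore give, for all $N$ and $L$,
$$B_*\gtrsim\kappa_-\min\{N,\,L+L^2\}.\tag{10}$$

**Step 3: the corner.** Put $\delta=16(L/\sqrt N+\epsilon)$ and suppose that $\delta\le\min(1,L)$. Let $d=Lx/N$, where under $\mathbf P_\nu$ the $x_i$ are independent signs with mean $\nu$. Write $A(\nu)=\mathbf P_\nu(\text{accept})$, and fix $\nu=\delta/L$.

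The function $f(z)=\min(1,e^z)$ is 1-Lipschitz, and $z=\sum_id_i$ has standard deviation at most $L/\sqrt N$ under each of these laws. Since $\epsilon\le1/16$,
$$0\le a(d)-\kappa_-f(z)\le\kappa_+-\kappa_-\le2\epsilon\kappa_- .$$
Also $2f(0)-f(\delta)-f(-\delta)=1-e^{-\delta}\ge\delta/2$. It follows that
$$2A(0)-A(\nu)-A(-\nu)\ge\kappa_-\Big(\frac\delta2-\frac{4L}{\sqrt N}-4\epsilon\Big)=\frac{\kappa_-\delta}4.\tag{11}$$

On the other hand, the likelihood ratio of the transcript under $\mathbf P_{\pm\nu}$ with respect to $\mathbf P_0$ is $Z_\pm=\prod_i(1\pm\nu x_i)$, where the product runs over the queried indices. We have
$$Z_++Z_-\ge2\sqrt{Z_+Z_-}=2(1-\nu^2)^{B/2}\ge2-2\nu^2B .$$
So the left side of (11), which equals $\mathbf E_0[\mathbf 1_{\text{accept}}(2-Z_+-Z_-)]$, is at most $2\nu^2\mathbf E_0[B]$. Thus
$$\mathbf E_0[B]\ge\kappa_-L^2/(8\delta).$$

We must still show that this cost is incurred on inputs with $|z|\le3$. Reveal the unread entries after the method stops, and let $S_j$ be the sum of the first $j$ revealed signs. Under $\mathbf P_0$ this is a simple random walk. Let $\sigma$ be the first $j$ with $|S_j|\ge2N/L$, or $\infty$ if there is none.

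Optional stopping for $S_j^2-j$ gives $(2N/L)^2\,\mathbf P_0(\sigma\le B)\le\mathbf E_0[\sigma\wedge B]$. Since $L^2\le N/256$,
$$\mathbf E_0[B]\le\mathbf E_0[\sigma\wedge B]+N\,\mathbf P_0(\sigma\le B)\le2\,\mathbf E_0[\sigma\wedge B].$$
Given any history with $j<\sigma\wedge B$, Chebyshev's inequality shows that $|S_N|\le3N/L$ with probability at least $1-L^2/N\ge1/2$. Summing over $j$ gives
$$\mathbf E_0[\sigma\wedge B]\le2\,\mathbf E_0[B\,\mathbf 1_{|z|\le3}]\le2B_* .$$
Hence $B_*\ge\kappa_-L^2/(32\delta)$.

**Combining the steps.** If $\delta>\min(1,L)$, then $L^2/\delta\le L+L^2$. So (10) and Step 3 together give $B_*\gtrsim\kappa_-\min\{N,L+L^2/\delta\}$ in all cases. The lemma follows because $L^2/\delta\ge\frac1{32}\min\{L\sqrt N,L^2/\epsilon\}$. ∎

**Concluding the proof.** Choose $\omega_*$ among the inputs that define $B_*$, with expected batch size at least $B_*/2$, and apply Lemma 1. Each call uses fresh randomness. The expected number of queries by time $t$ is therefore at least
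$$\frac{t\,B_*}{400}\gtrsim\frac{1+\epsilon_0^2H}{k_1}\,B_*\,t_H .$$

If $\kappa_-=0$, we can make the coefficient of $t_H$ arbitrarily large, since $B_*>0$. Otherwise take $k_1$ and $k_2$ close to $\kappa_-$ and $\kappa_+$. By Lemma 2, the coefficient is then at least a universal constant times
$$(1+\epsilon^2H)\min\{N,\;L\sqrt N,\;L+L^2/\epsilon\}\ge F(N,L,H),$$
where we used $1+\epsilon^2H\ge\epsilon\sqrt H$. The chain is more than $1/4$ from $\pi$ at time $t$, so $t<\hat t_H$, and the bound on $W_H$ follows. ∎

## E Proof of Corollary 2

For the upper bound take $\chi=H$. Then $R_H=O(1)$ by (1) and Theorem 1, and the expected batch size is at most $\min\{N,HL^2+L\}$.

For the lower bound, the last argument of Appendix D gives
$$W_H\gtrsim(1+\epsilon^2H)B_*/\kappa_- .$$
For TunaMH, $B_*=\min\{N,\chi L^2+L\}$. There are three cases.

- If $\chi L^2+L>N$, then $W_H\gtrsim B_*=N$.
- If $\chi L^2+L\le N$ and $\chi\ge1$, then (6) gives $W_H\gtrsim(H/\chi)\cdot\chi L^2=L^2H$.
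- If $\chi L^2+L\le N$ and $\chi<1$, then (6) gives $\epsilon\gtrsim1$, and (10) gives $W_H\gtrsim H\min\{N,L^2\}$.

In each case $W_H\gtrsim\min\{N,L^2H\}$. ∎
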